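\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[1]

\begin{document}
\title{The exact core of large random matching markets with couples and transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transferable-utility matching market with couples has a nonempty core when doctors form a continuum, but the core of a finite market can be empty. We show that large random finite markets have a nonempty core with high probability, with no change of capacities, no subsidy, and no slack in the blocking inequalities. The result allows any fixed positive share of couples and any number $m$ of hospitals. It requires at least $C\log m$ households per hospital, bounded menus, dispersed demand, single applicants at the margin of every hospital, and couples who link every group of hospitals to the rest. The core outcome is an efficient assignment priced at the continuum prices plus a uniform markup, with each bill capped at the household's surplus. One family of markets shows that these conditions can hold while competitive equilibrium fails with high probability, that the order $\log m$ cannot be lowered, and that the linking couples cannot be dispensed with.
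\end{abstract}

\section{Introduction}

Continuum models are a standard response to the existence problems created by complementarities. With a continuum of buyers, competitive equilibria exist for arbitrary valuations over indivisible goods \citep{AWW}. \citet{Yokote} obtains this result from a duality theorem for constrained optimal transport. He also applies that theorem to a transferable-utility market with finitely many hospitals and a continuum of couples, and shows that dual optimizers support a core allocation.

Actual markets are finite, and one would like to know whether the conclusion about the core applies to them. Size alone does not suffice. In Yokote's example of an empty core, there are three hospitals, and each pair of hospitals produces surplus $2$ with one type of couple. Give each hospital $s$ seats, and let there be $s$ couples of each type. Each pair of hospitals can earn $2s$ with its own couples, so a core allocation must distribute at least $3s$. If $s$ is odd, the whole market produces at most $3s-1$. Random preferences do not rescue the duality argument either. That argument needs market-clearing prices, and we exhibit large random markets in which such prices exist with vanishing probability.

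This paper shows that the exact core of a large random market is nevertheless nonempty under natural conditions. About $n$ households, which may be singles, couples, or larger groups of bounded size, are drawn independently and apply to $m$ hospitals. Menus have bounded length, and there are three further assumptions. First, demand is dispersed: surpluses are noisy, no hospital is overwhelmingly popular, and applications are not strongly correlated across cities of bounded size. Second, every hospital has single applicants near its continuum price. Third, every group of hospitals is linked to the rest by a proportionate number of couples who want one seat on each side. Our main theorem states that if $n/m\geq C\log m$, then the core is nonempty with probability at least $1-e^{-n/(Cm)}$. The constant $C$ does not depend on $m$ or $n$, and the share of couples need not be small.

The core outcome is simple. The assignment maximizes welfare, and each household pays, for each seat, the continuum price plus a markup $2\eps$, subject to paying no more than its surplus. To see why this works, suppose that some hospitals secede. They can profit from households who are nearly indifferent between the two sides. Such households form a share of order $\eps$, and each is worth an amount of order $\eps$. On the other hand, the seceding hospitals lose the markup on every couple that the secession splits. The gain is of second order in $\eps$ and the loss is of first order. Thus the couples, who are the usual obstacle to existence, hold the grand coalition together.

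This reasoning needs one more ingredient. A secession disturbs the integer assignment problem, and the integrality gap of that problem can grow with $m$. We must show that each seat added or removed changes this gap in the coalition's favor by at most $\eps$, however many hospitals there are. This amounts to the exactness of an $\ell^1$ penalty with the small parameter $\eps$. The difficulty is that moving one couple can affect four hospitals, so chains of displacement can multiply when couples are numerous. We do not follow these chains. We remove the marginal applicants of one city and show, by a change of measure, that the rest of the market can cheaply absorb whatever these applicants do.

We give two applications. The first is a market with a fixed set of indivisible goods, each owned by a different seller. The second is a market with couples and random application lists in which the number of hospitals grows. We then study a family of markets that marks the limits of the theorem. In this family, as $m\to\infty$, the core is nonempty with high probability if capacities exceed a large multiple of $\log m$, although competitive equilibria then fail to exist. The core is empty with high probability if capacities lie between a large constant and $\log m$. It is also empty with high probability, however large the capacities, once the linking couples are removed.

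\subsection*{Related literature}

We use the finite version of the core of \citet{Yokote}, in which each hospital is one player. Exact existence results for finite markets usually restrict preferences so that equilibrium prices exist \citep{KC,BK}. With arbitrary valuations the core is nonempty if there is only one seller \citep{AM}, but it can be empty if there are several; see \citet{GV} for a recent treatment. For large markets, the classical results give approximate cores, or exact cores along special sequences of replicas \citep{SS,KW}. \citet{Hubner} shows that an exact equilibrium is likely in a random market when convex agents greatly outnumber nonconvex ones. We know of no earlier theorem that gives an exact core with high probability in many-hospital markets where equilibrium prices typically fail to exist.

Without transfers, stable matchings with couples need not exist \citep{Roth}. \citet{KPR} and \citet{ABH} recover existence in large random markets when the share of couples vanishes sufficiently fast. The latter paper also gives markets with a constant share of couples in which existence fails with constant probability. \citet{NV} restore stability by adjusting capacities, and \citet{CKK} obtain approximate stability in large finite markets. Our result concerns a different solution concept and does not overturn the negative findings in this literature; see Remark~\ref{rem:core}.

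The proof borrows several ideas. \citet{Yokote} uses an exact penalty to prove dual attainment in the continuum, and \citet{FAS} prove that sufficiently large norm penalties are exact for mixed integer linear programs. We need a small penalty that works uniformly in the dimension. Repairing an integer solution with nearly indifferent agents is a standard way to bound the integrality gaps of random programs \citep{DF,BDM}. Deleting part of a random instance to gain independence is the idea behind the cavity method \citep{MP}.

Section~\ref{sec:main} introduces the model and the main theorem. Section~\ref{sec:app} contains the applications and the negative results, and Section~\ref{sec:conc} offers concluding remarks. The main theorem is proved in Section~\ref{sec:proof}, and the negative results are proved in the Appendix.

\section{A core existence theorem for finite markets}\label{sec:main}

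Let $H$ be a set of $m\geq2$ hospitals, and let the positive integer $s_h$ be the capacity of hospital $h$. An \textbf{option} is a vector $x\in\Z_+^H$ of seats. It \textbf{uses} $h$ if $x_h>0$. Write $|x|$ for the $\ell^1$ norm and $e_h$ for the $h$th unit vector. For $K\subseteq H$, let $x^K$ be $x$ with the coordinates outside $K$ set to zero, and let $K^c:=H\setminus K$.

A \textbf{type} $t$ consists of a \textbf{menu} of options containing $0$ and a surplus $t(x)\in\R$ for each option on the menu, with $t(0)=0$. A menu uses $h$ if one of its options does. Throughout, $k\geq 2$ is an integer such that every menu has at most $k$ nonzero options and every option has $|x|\leq k$. A single doctor has options of the form $e_h$. A couple has options of the form $e_h+e_g$, possibly with $g=h$, and also $e_h$ if one member may stay unmatched.

A finite market has a finite set $N$ of households, where household $i$ has type $t_i$ and menu $X_i$. An \textbf{assignment} is a profile $y\in\prod_iX_i$. Its load is $\ell(y):=\sum_iy_i$, and it is \textbf{feasible} if $\ell(y)\leq s$. The worth of a coalition of households $S\subseteq N$ and hospitals $K\subseteq H$ is
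\[
w(S,K):=\max\Bigl\{\sum_{i\in S}t_i(y_i):\ y_i\in X_i,\ \sum_{i\in S}y_i\leq s^K\Bigr\}.
\]
A feasible assignment is \textbf{efficient} if it attains $w(N,H)$.

\begin{definition}
A payoff profile $(u,v)\in\R^N\times\R^H$ is in the \textbf{core} if
\[
\sum_{i\in S}u_i+\sum_{h\in K}v_h\geq w(S,K)\qquad\text{for all }S\subseteq N,\ K\subseteq H,
\]
with equality for $(S,K)=(N,H)$.
\end{definition}

Given prices $p\in\R_+^H$, define the indirect surplus of a type and the \textbf{regret} of an option on its menu by
\[
U:=\max_x\{t(x)-p\cdot x\},\qquad \rho(x):=U-\bigl(t(x)-p\cdot x\bigr)\geq0.
\]
Let $d$ be a demanded option, that is, one with zero regret. For household $i$ we write $U_i$, $\rho_i$, and $d_i$. A \textbf{competitive equilibrium} consists of prices and a feasible assignment in which all regrets are zero and every hospital with an empty seat has price zero. As is well known, equilibrium payoffs belong to the core.

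We now make the market random. Let $\tau$ be a distribution over types, let $n\geq m$, and put
\[
c:=n/m.
\]
The \textbf{random market} has a Poisson number of households with mean $n$, whose types are drawn independently from $\tau$. Its continuum counterpart has a mass $n$ of households distributed according to $\tau$. We fix a vector $p\in\R^H_+$ of \textbf{continuum prices}, meaning that
\begin{equation}\label{eq:clear}
n\,\E_\tau[d_h]\leq s_h\quad\text{for every }h,\quad\text{with equality if }p_h>0.
\end{equation}
Under Assumption~\ref{as:1} below, $d$ is almost surely unique. Continuum prices then exist whenever surpluses are integrable. Indeed, the potential $n\E_\tau[U]+p\cdot s$, which is the reduced dual objective of \citet{Yokote}, is convex, differentiable, and coercive on $\R_+^H$, and \eqref{eq:clear} is its first-order condition. Unless stated otherwise, regrets and demands are evaluated at $p$.

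Our assumptions involve a constant $\Lambda\geq1$. All probabilities in them refer to one draw from $\tau$.

\begin{assumption}[Dispersed demand]\label{as:1}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Conditional on the menu, $t(x)-t(x')$ has a density bounded by $\Lambda$ for any two distinct options $x,x'$ on it.
\item For every $h$, the menu uses $h$ with probability at most $\Lambda/m$.
\item $H$ is partitioned into \textbf{cities} of at most $\Lambda$ hospitals each. If $h$ and $g$ lie in different cities, the menu uses both with probability at most $\Lambda/m^2$.
\end{enumerate}
\end{assumption}

Applications within a city may be correlated arbitrarily. Next, call a type a \textbf{single at $h$} if $e_h$ is on its menu and every option other than $0$ and $e_h$ has regret at least $1$. Its \textbf{net surplus} is $t(e_h)-p_h$. The number $1$ here and below only fixes the unit of money.

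\begin{assumption}[Singles at the margin]\label{as:2}
For every $h$ and every interval $E\subseteq[-\min\{p_h,1\},1]$, the type is a single at $h$ with net surplus in $E$ with probability at least $\operatorname{length}(E)/(\Lambda m)$.
\end{assumption}

A set $K\subseteq H$ \textbf{splits} an option $x$ if $x^K\neq0$ and $x^{K^c}\neq0$.

\begin{assumption}[Linking couples]\label{as:3}
For every $K$ with $1\leq|K|\leq m/2$, with probability at least $|K|/(\Lambda m)$, the set $K$ splits the demanded option and every other option has regret at least $1$.
\end{assumption}

We can now describe the outcome. Let $y^*$ be an efficient assignment, so that $t_i(y_i^*)\geq0$ for all $i$, and let $\eps>0$. Put $\bar p_h:=p_h+2\eps$. In the \textbf{markup outcome} at $(y^*,\eps)$, household $i$ pays hospital $h$ the amount
\[
z_{ih}:=\lambda_i\,\bar p_h\,y^*_{ih},\qquad
\lambda_i:=\min\Bigl\{1,\frac{t_i(y_i^*)}{\bar p\cdot y_i^*}\Bigr\},
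\]
where $\lambda_i:=1$ if $y_i^*=0$. The resulting payoffs are
\[
u_i=\bigl(t_i(y_i^*)-\bar p\cdot y_i^*\bigr)_+,\qquad v_h=\sum_iz_{ih}.
\]
Money passes only between a household and the hospitals to which it is assigned.

\begin{theorem}\label{thm:main}
For every $k$ and $\Lambda$ there are constants $C$ and $C'$ such that the following holds under Assumptions~\ref{as:1}--\ref{as:3}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $C\sqrt{(\log n)/c}\leq\eps\leq1/C$. With probability at least $1-e^{-\eps^2c/C}$, there is an efficient assignment $y^*$ such that the markup outcome at $(y^*,\eps)$ is in the core, and every household satisfies
\[
\rho_i(y_i^*)\leq2k\eps,\qquad U_i-4k\eps\leq u_i\leq U_i.
\]
\item If $c\geq C'\log m$, the core is nonempty with probability at least $1-e^{-c/C'}$.
\end{enumerate}
If $n$ is an integer, both statements also hold for a market with exactly $n$ independent households.
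\end{theorem}

\begin{proof}
The proof occupies Section~\ref{sec:proof}.
\end{proof}

\begin{remark}\label{rem:markup}
Suppose that $c/\log n\to\infty$ with $k$ and $\Lambda$ fixed. The smallest admissible $\eps$ gives an exact core allocation in which every household is within $O(\sqrt{(\log n)/c})$ of its continuum payoff $U_i$. A small fixed $\eps$ gives a second core allocation. In it, each household that demands a nonzero option, and prefers it to all others by at least $1/2$, receives at most $U_i-2\eps$. By Assumption~\ref{as:2}, such households have an expected share of at least $1/(2\Lambda)$. Hence the core does not shrink to the competitive payoffs, even if $m\to\infty$ and every hospital is negligible. Compare the failure of core equivalence in the thin markets of \citet{OZ}.
\end{remark}

\begin{remark}\label{rem:core}
As in \citet{Yokote}, a blocking coalition must rely on its own seats. A hospital in the coalition cannot keep a doctor whose partner continues to work outside it. Stability notions that allow such retention are different, and Theorem~\ref{thm:main} makes no claim about them.
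\end{remark}

\section{Applications}\label{sec:app}

\subsection{Markets with indivisible goods and several sellers}

Fix $H$, and interpret $h$ as a seller who owns $s_h$ units of a distinct good. All buyers have the same finite menu $X$. Assume that $X$ contains $0$ and every $e_h$, and that every nonempty proper subset of $H$ splits some option in $X$. Examples are the menu $\{0,1\}^H$ of \citet{AWW} and the couples' menu $\{x:|x|\leq2\}$ of \citet{Yokote}. Suppose that the surpluses are integrable and have a continuous, everywhere positive density on $\R^{X\setminus\{0\}}$, and that each difference $t(x)-t(x')$ with $x\ne x'$ has a bounded density. Any nondegenerate normal distribution qualifies, whatever complementarities its mean exhibits.

\begin{corollary}\label{cor:fixed}
In this market, for every $\sigma>0$ there is a constant $C=C(X,\tau,\sigma)$ such that, if $n\geq C$ and $s_h\geq\sigma n$ for all $h$, the core is nonempty with probability at least $1-e^{-n/C}$.
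\end{corollary}

\begin{proof}
Comparing the potential at $p$ and at $0$ gives $\sigma|p|\leq\E_\tau[\max_xt(x)]$, so $p$ is bounded independently of $n$ and $s$. Assumption~\ref{as:1} holds with one city. An option with surplus at most $-1$ has regret at least $1$. For Assumption~\ref{as:2}, consider the event that $t(e_h)-p_h\in E$ and all other nonzero options have surplus in $[-2,-1]$. For Assumption~\ref{as:3}, take an option $x$ that $K$ splits and use the analogous event with $t(x)-p\cdot x\in[1,2]$. The density is bounded away from zero on compact sets, so both assumptions hold with $\Lambda$ independent of $n$ and $s$. Apply Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Couples in markets with many hospitals}

The next model is a transferable-utility analogue of the random-list model of \citet{KPR}. Fix a list length $L$, a bound $R\geq1$, and a share $\chi\in(0,1]$. A household is a couple with probability $\chi$ and a single doctor otherwise. Each doctor draws a list of $L$ hospitals independently, with replacement, from a distribution on $H$ whose masses lie in $[1/(Rm),R/m]$. The options of a household are the seat vectors obtained by placing each member at a hospital on her list or leaving her unmatched. Given the lists, the nonzero options have independent normal surpluses with variance $1$ and arbitrary means in $[-R,R]$. Capacities satisfy $s_h\geq c/R$. In particular, seats may be scarce.

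\begin{corollary}\label{cor:lists}
In this market, there is a constant $C=C(L,R,\chi)$ such that, for every $m\geq2$ and every $c\geq C\log m$, the core is nonempty with probability at least $1-e^{-c/C}$.
\end{corollary}

\begin{proof}
Take $k=(L+1)^2$ and let each hospital be a city. A menu uses a given hospital with probability at most $2LR/m$, and two given hospitals with probability at most $(2LR/m)^2$. Thus Assumption~\ref{as:1} holds. A demanded option that uses $h$ has surplus at least $p_h$. If $p_h>0$, then \eqref{eq:clear} gives
\[
c/R\leq s_h=n\,\E_\tau[d_h]\leq 4LRk\,c\;\PP(\xi\geq p_h-R),
\]
where $\xi$ is standard normal. Hence prices are bounded in terms of $L$ and $R$.

The option $e_h$ is on the menu with probability at least $1/(Rm)$. If $|K|\leq m/2$, the menu contains an option that $K$ splits with probability at least $\chi|K|/(2R^2m)$. Conditional on the lists, the events used for Corollary~\ref{cor:fixed} have probability at least a constant times $\operatorname{length}(E)$, and at least a constant, respectively. Assumptions~\ref{as:2} and~\ref{as:3} follow, and Theorem~\ref{thm:main}(ii) applies.
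\end{proof}

\subsection{Limits of the existence theorem}\label{sec:limits}

Let $m$ be even, let $\gamma$ be a positive integer, and let $\theta\in[0,1/16]$. There are $m/2$ cities, each with a hospital $h$ of capacity $2\gamma$ and a hospital $g$ of capacity $\gamma$. Each city has four kinds of \textbf{local households}, and the number of each kind is Poisson with mean $\gamma$:
\begin{enumerate}
\item singles with menu $\{0,e_h\}$ and surplus uniform on $[0,4]$;
\item singles with menu $\{0,e_g\}$ and surplus uniform on $[0,4]$;
\item couples with menu $\{0,2e_h\}$ and surplus uniform on $[0,8]$;
\item singles with menu $\{0,e_h,e_g\}$, for whom $t(e_g)$ is uniform on $[10,11]$ and $t(e_h)-t(e_g)$ is uniform on $[-4,4]$.
\end{enumerate}
There is also a Poisson number of \textbf{linking couples}, with mean $\theta\gamma m/2$. Each has one nonzero option, which consists of a seat at each of two distinct, uniformly chosen hospitals and has surplus uniform on $[30,31]$. All draws are independent. This is a random market with $k=2$ and $c=(2+\theta/2)\gamma$.

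\begin{theorem}\label{thm:limits}
If $\theta>0$, this market satisfies Assumptions~\ref{as:1}--\ref{as:3} with $\Lambda$ depending only on $\theta$. Moreover, there are absolute constants $\omega>0$ and $\gamma_0$ such that, for $\gamma\geq\gamma_0$ and $\theta\in[0,1/16]$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item a competitive equilibrium exists with probability at most $(1-\omega)^{m/2}+me^{-\gamma/48}$;
\item the core is empty with probability at least $\omega e^{-\gamma/8}$, and this probability tends to one if $m\to\infty$ with $\gamma\leq\log m$;
\item if $\theta=0$, the core is nonempty with probability at most $(1-\omega)^{m/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in the Appendix.
\end{proof}

Fix $\theta>0$, and let $m\to\infty$ with $\gamma$ at least a large multiple of $\log m$. By Theorem~\ref{thm:main} and part (i), with probability tending to one the market has a nonempty core and no competitive equilibrium. Part (ii) shows that, over the class of markets covered by Theorem~\ref{thm:main}(ii), both the logarithmic threshold and the exponential rate are optimal up to constants. Part (iii) shows that Assumption~\ref{as:3} cannot be dropped. In this family, an arbitrarily small fixed share of linking couples raises the limiting probability of a nonempty core from zero to one.

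\section{Concluding remarks}\label{sec:conc}

In the continuum, one duality theorem yields both competitive equilibrium and a nonempty core. The two conclusions behave differently in finite samples. Equilibrium can fail with probability close to one. Under Assumptions~\ref{as:1}--\ref{as:3}, the core survives with logarithmically many households per hospital, and the continuum dual solution still describes one of its elements.

Several questions remain. We do not give an efficient algorithm for the assignment, and we have not tried to obtain realistic constants. The lower bound of order $\log m$ uses cities with correlated applications, so it does not determine the threshold in the model of Corollary~\ref{cor:lists}. Finally, the markup argument relies on transfers, and we do not know whether it has a counterpart without them.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

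The proof has three steps.
\begin{itemize}
\item Step 1: A deterministic criterion for the markup outcome to be in the core (Section~\ref{sec:s1}). It consists of a cut condition and the exactness of a penalty.
\item Step 2: Concentration estimates, which give the cut condition (Section~\ref{sec:s2}).
\item Step 3: Exactness of the penalty, uniformly in $m$ (Section~\ref{sec:s3}).
\end{itemize}

We first set up the penalty. Put $p_h^+:=p_h+\eps$ and $p_h^-:=(p_h-\eps)_+$. For $b\in\R$, define
\[
\varphi_h(b):=\max\{p_h^+b,\ p_h^-b\},\qquad
\psi_h(b):=\varphi_h(b)-p_hb=\eps\,b_++\min\{\eps,p_h\}\,(-b)_+ .
\]
The function $\varphi_h$ is nondecreasing, and $\psi_h$ is nonnegative and $\eps$-Lipschitz. For any assignment $y$, feasible or not, let
\begin{align*}
W(y)&:=\sum_it_i(y_i)-\sum_h\varphi_h\bigl(\ell_h(y)-s_h\bigr),\\
\Psi(y)&:=\sum_i\rho_i(y_i)+\sum_h\psi_h\bigl(\ell_h(y)-s_h\bigr).
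\end{align*}
Thus $W$ is the welfare of a planner who can buy seats at $p^+$ and sell them at $p^-$. Since $W(y)=\sum_iU_i+p\cdot s-\Psi(y)$, maximizing $W$ is the same as minimizing $\Psi$. We say that $y$ \textbf{clears} if it is feasible and $\ell_h(y)=s_h$ whenever $p_h>\eps$.

Replacing $y_i$ by $d_i$ changes the load by at most $2k$ in the $\ell^1$ norm. Hence every minimizer $y$ of $\Psi$ satisfies
\begin{equation}\label{eq:regret}
\rho_i(y_i)\leq2k\eps\qquad\text{for all }i.
\end{equation}
Define $Y_i:=\{x\in X_i:\rho_i(x)\leq5k\eps\}$. Household $i$ is \textbf{secure} if $Y_i=\{d_i\}$ and \textbf{marginal} otherwise. It \textbf{touches} a set of hospitals if some option in $Y_i$ uses one of them. These properties depend only on the type. By \eqref{eq:regret}, a minimizer of $\Psi$ assigns each household an option in $Y_i$, and so assigns $d_i$ to each secure household.

\subsection{A deterministic criterion}\label{sec:s1}

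For $K\subseteq H$, let $\operatorname{split}(K)$ be the number of secure households whose demanded option $K$ splits. Let $\operatorname{cross}(K)$ be the number of marginal households that touch both $K$ and $K^c$.

\begin{proposition}\label{prop:det}
Consider any finite market, any $p\in\R_+^H$, and any $\eps>0$. Suppose that a minimizer $y^*$ of $\Psi$ clears, and that
\begin{equation}\label{eq:cut}
\operatorname{split}(K)\geq3k\,\operatorname{cross}(K)\qquad\text{for every }K\subseteq H.
\end{equation}
Then $y^*$ is efficient, the markup outcome at $(y^*,\eps)$ is in the core, and $U_i-4k\eps\leq u_i\leq U_i$ for all $i$.
\end{proposition}

\begin{proof}
Since $y^*$ clears, $W(y^*)=\sum_it_i(y_i^*)$. Every feasible $y$ satisfies $\sum_it_i(y_i)\leq W(y)\leq W(y^*)$. Thus $y^*$ is efficient, and the payoffs sum to $w(N,H)$. By \eqref{eq:regret},
\begin{equation}\label{eq:net}
U_i\geq t_i(y_i^*)-\bar p\cdot y_i^*=U_i-\rho_i(y_i^*)-2\eps|y_i^*|\geq U_i-4k\eps .
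\end{equation}
Together with $U_i\geq0$, this gives the bounds on $u_i$.

Fix a coalition $(S,K)$ and options $(y_i)_{i\in S}$ with $\sum_{i\in S}y_i\leq s^K$. We must show that
\[
\Delta:=\sum_{i\in S}u_i+\sum_{h\in K}v_h-\sum_{i\in S}t_i(y_i)\geq0 .
\]
Adding to $S$ a household with $u_i=0$, and giving it the option $0$, does not change $\Delta$. We may therefore assume that $u_i>0$, and hence $\lambda_i=1$, for all $i\notin S$. Let
\[
A:=\{i\in S:\ y_i\in Y_i\text{ and $i$ touches }K\}.
\]
Let $y'$ be the assignment that gives $y_i$ to $i\in A$ and $y_i^*$ to everyone else. Since $\sum_{i\in S}y_i\leq s^K$ and $y^*$ is feasible,
\[
\ell_h(y')-s_h\leq
\begin{cases}
\sum_{i\notin A}y^*_{ih}-\sum_{i\in S\setminus A}y_{ih}&\text{if }h\in K,\\[2pt]
-\sum_{i\in A}y^*_{ih}&\text{if }h\notin K.
\end{cases}
\]
The function $\varphi_h$ is nondecreasing, and $\varphi_h(b-b')\leq p_h^+b-p_h^-b'$ for $b,b'\geq0$. Hence $W(y')\leq W(y^*)$ implies
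\[
\sum_{i\in A}t_i(y_i)\leq\sum_{i\in A}\bigl(t_i(y_i^*)-p^-\cdot y_i^{*K^c}\bigr)
+\sum_{i\notin A}p^+\cdot y_i^{*K}-\sum_{i\in S\setminus A}p^-\cdot y_i .
\]
Write $z_i(K):=\sum_{h\in K}z_{ih}$, so that $u_i+z_i(K)+z_i(K^c)=t_i(y_i^*)$. Substituting the last inequality into $\Delta$ gives $\Delta\geq\sum_{i\in N}\Delta_i$, where
\[
\Delta_i:=
\begin{cases}
z_i(K)-p^+\cdot y_i^{*K}&\text{if }i\notin S,\\
u_i+z_i(K)-p^+\cdot y_i^{*K}-\bigl(t_i(y_i)-p^-\cdot y_i\bigr)&\text{if }i\in S\setminus A,\\
p^-\cdot y_i^{*K^c}-z_i(K^c)&\text{if }i\in A.
\end{cases}
\]
Every household falls into exactly one of four cases.
\begin{enumerate}[label=(\alph*)]
\item $i\notin S$. Since $\lambda_i=1$, we have $\Delta_i=\eps|y_i^{*K}|$.

\item $i\in S$ and $y_i\notin Y_i$. By $z_i(K^c)\leq\bar p\cdot y_i^{*K^c}$ and \eqref{eq:net},
\[
u_i+z_i(K)-p^+\cdot y_i^{*K}\geq t_i(y_i^*)-\bar p\cdot y_i^*+\eps|y_i^{*K}|\geq U_i-4k\eps+\eps|y_i^{*K}|.
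\]
Also, $t_i(y_i)-p^-\cdot y_i\leq U_i-\rho_i(y_i)+k\eps\leq U_i-4k\eps$. Hence $\Delta_i\geq\eps|y_i^{*K}|$.

\item $i\in S$, $y_i\in Y_i$, and $i$ does not touch $K$. Then $y_i=0$ and $y_i^{*K}=0$, so $\Delta_i=u_i\geq0$.

\item $i\in A$. If $y_i^{*K^c}=0$, then $\Delta_i=0$. Otherwise $y_i$ and $y_i^*$ are distinct elements of $Y_i$, so $i$ is marginal and touches both $K$ and $K^c$. In that case $\Delta_i\geq-3k\eps$, because $\bar p_h-p_h^-\leq3\eps$.
\end{enumerate}
Consider a household counted by $\operatorname{split}(K)$. It has $y_i^*=d_i$ with $d_i^K\neq0$. If it belongs to $S$, then $y_i\neq d_i$, because $d_i^{K^c}\neq0$. It therefore falls into case (a) or (b), and $\Delta_i\geq\eps$. We conclude that
\[
\Delta\geq\eps\operatorname{split}(K)-3k\eps\operatorname{cross}(K)\geq0 . \qedhere
\]
\end{proof}

\subsection{Concentration and the cut condition}\label{sec:s2}

We work with the Poisson market. Recall that the households whose types lie in disjoint sets form independent Poisson processes.

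A marginal type has two options whose values $t(x)-p\cdot x$ differ by at most $5k\eps$. A menu has at most $k^2$ pairs of options, so by Assumption~\ref{as:1}(a) this has probability at most $10k^3\Lambda\eps$ given the menu. Put $D:=10k^3\Lambda^2$. By Assumption~\ref{as:1}(b) and (c),
\begin{equation}\label{eq:D}
\PP(\text{marginal, touches }h)\leq\frac{D\eps}{m},\qquad
\PP(\text{marginal, touches $h$ and $g$})\leq\frac{D\eps}{m^2},
\end{equation}
where $h$ and $g$ lie in different cities.

We choose further constants, all depending only on $k$ and $\Lambda$, in the following order. First,
\[
M:=2D\Lambda,\qquad \alpha:=\frac1{64k\Lambda(M+1)},\qquad \kappa:=\frac{\alpha}{8k\Lambda}.
\]
Next, choose $\beta>0$ so small that
\begin{equation}\label{eq:beta}
\bigl((k+1)3^k\bigr)^M\,\bigl(eD\Lambda\beta/\alpha\bigr)^\alpha\leq e^{-1}.
\end{equation}
Finally, put
\[
m_0:=\max\Bigl\{\frac{2D\Lambda}{\kappa},\ \frac{64kM\Lambda}{\alpha^2\beta}\Bigr\},\qquad
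\zeta:=\min\Bigl\{\frac{\alpha^2\beta}{32\Lambda},\ \frac1{32\Lambda^2},\ \frac1{16\Lambda m_0}\Bigr\}.
\]
We assume that $\eps\leq1/(12kD\Lambda)$. In particular, $5k\eps<1/2$.

Call a single at $h$ a \textbf{captive} of $h$ if its net surplus lies in $[1/2,1]$. Captives of $h$ are secure and demand $e_h$. Their number $Z_h$ is Poisson, with mean $\nu_h\geq c/(2\Lambda)$ by Assumption~\ref{as:2}. Let $\mathcal R$ be the event that the following conditions hold.
\begin{enumerate}[label=(R\arabic*)]
\item At most $2D\eps c$ marginal households touch any given hospital.
\item $|\ell_h(d)-n\E_\tau[d_h]|\leq\zeta\eps c$ for every $h$, where $\ell(d):=\sum_id_i$.
\item For every $h$ and $\eta\in\{\eps,\alpha\eps\}$, at least $\eta c/(4\Lambda)$ singles at $h$ have net surplus in $(\eta/2,\eta)$. If $p_h\geq\eta$, the same holds for $(-\eta,-\eta/2)$.
\item $Z_h\leq2\nu_h$ for every $h$.
\item If $m\geq m_0$, then for every city $Q$ and every $g\notin Q$, at most $\kappa\eps c$ marginal households touch both $Q$ and $g$.
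\item $\operatorname{split}(K)\geq|K|c/(2\Lambda)$ whenever $1\leq|K|\leq m/2$.
\end{enumerate}

\begin{claim}\label{cl:R}
There is a constant $C_1=C_1(k,\Lambda)$ such that $\PP(\mathcal R)\geq1-C_1m^2e^{-\eps^2c/C_1}$. On $\mathcal R$, the cut condition \eqref{eq:cut} holds, and
\begin{equation}\label{eq:ref}
\psi_h\bigl(\ell_h(d)-s_h\bigr)\leq\zeta\eps^2c\qquad\text{for every }h.
\end{equation}
\end{claim}

\begin{proof}
A Poisson variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. One with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Together with \eqref{eq:D} and Assumption~\ref{as:2}, these bounds cover (R1), (R3), and (R4). They also cover (R5), where the mean is at most $D\Lambda\eps c/m\leq\kappa\eps c/2$.

The variable $\ell_h(d)$ is compound Poisson, with jumps at most $k$ and variance at most $k^2\Lambda c$. By Bernstein's inequality, (R2) fails at $h$ with probability at most
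\[
2\exp\Bigl(-\frac{\zeta^2\eps^2c}{2(k^2\Lambda+k)}\Bigr).
\]
The types in Assumption~\ref{as:3} are secure, so $\operatorname{split}(K)$ is Poisson with mean at least $|K|c/\Lambda$. Hence (R6) fails with probability at most
\[
\min\Bigl\{1,\sum_{j\geq1}\bigl(me^{-c/(8\Lambda)}\bigr)^j\Bigr\}\leq2me^{-c/(8\Lambda)}.
\]
A union bound gives the first assertion.

Both sides of \eqref{eq:cut} are unchanged when $K$ is replaced by $K^c$, and both vanish for $K=\varnothing$. For $1\leq|K|\leq m/2$, conditions (R1) and (R6) give
\[
3k\operatorname{cross}(K)\leq6kD\eps c|K|\leq|K|c/(2\Lambda)\leq\operatorname{split}(K).
\]
Finally, \eqref{eq:ref} follows from (R2) and \eqref{eq:clear}, since $\psi_h$ vanishes on negative numbers when $p_h=0$.
\end{proof}

\subsection{Exactness of the penalty}\label{sec:s3}

It remains to show that minimizers of $\Psi$ clear. We begin by observing that a failure to clear is expensive. The singles at $h$ counted in (R3) are marginal and touch only $h$.

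\begin{claim}\label{cl:cost}
On $\mathcal R$, suppose that a minimizer $y$ of $\Psi$ violates the clearing condition at $h$. Then the marginal households that touch $h$ have total regret at least $\eps^2c/(8\Lambda)$ under $y$.
\end{claim}

\begin{proof}
Suppose that $\ell_h(y)>s_h$. If a single at $h$ with net surplus in $(\eps/2,\eps)$ were assigned $e_h$, moving it to $0$ would lower the penalty by $\eps$ and raise its regret by less than $\eps$. Hence no such single is assigned its demand. If instead $\ell_h(y)<s_h$ and $p_h>\eps$, the same argument applies to moving a single with net surplus in $(-\eps,-\eps/2)$ from $0$ to $e_h$. In either case, (R3) provides at least $\eps c/(4\Lambda)$ singles at $h$ with regret at least $\eps/2$.
\end{proof}

If $m<m_0$, then \eqref{eq:ref} gives $\min\Psi\leq\Psi(d)\leq m_0\zeta\eps^2c<\eps^2c/(8\Lambda)$. By Claim~\ref{cl:cost}, every minimizer clears on $\mathcal R$. From now on, assume that $m\geq m_0$.

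Fix a city $Q$. Let $I$ be the set of marginal households that touch $Q$, and let $J$ be the set of all other marginal households. Call $I$ \textbf{admissible} if $|I|\leq M\eps c$ and each $g\notin Q$ is touched by at most $\kappa\eps c$ members of $I$. By (R1) and (R5), $I$ is admissible on $\mathcal R$. For $g\notin Q$ and $y_I\in\prod_{i\in I}Y_i$, put
\[
r_g:=s_g-\sum_{i\text{ secure}}d_{ig},\qquad b_g(y_I):=\sum_{i\in I}y_{ig}.
\]
For $a\in\Z^{H\setminus Q}$, define
\begin{equation}\label{eq:G}
G(a):=\min_{y_J\in\prod_{i\in J}Y_i}\Bigl\{\sum_{i\in J}\rho_i(y_i)+\sum_{g\notin Q}\psi_g\Bigl(\sum_{i\in J}y_{ig}-a_g\Bigr)\Bigr\}.
\end{equation}
Thus $G(r-b(y_I))$ is the least loss in the rest of the market when the members of $I$ take the options $y_I$.

Select a minimizer in \eqref{eq:G} by a fixed measurable rule that depends only on $a$ and the types in $J$. The \textbf{reserve} of $g\notin Q$ consists of the singles at $g$ whose net surplus has absolute value in $(\alpha\eps/2,\alpha\eps)$. They belong to $J$. Let $B(a)$ be the set of hospitals $g\notin Q$ at which the selected minimizer moves at least $\alpha\eps c/(8\Lambda)$ members of the reserve away from their demands. These are the hospitals that may have used up their cheap adjustments. We first show that there are few of them.

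\begin{claim}\label{cl:B}
On $\mathcal R$, we have $|B(r-b(y_I))|\leq\beta m$ for every $y_I\in\prod_{i\in I}Y_i$.
\end{claim}

\begin{proof}
Evaluate \eqref{eq:G} at $a=r-b(y_I)$ and $y_J=d_J$. The regrets vanish, and the argument of $\psi_g$ is $\ell_g(d)-s_g+b_g(y_I)-b_g(d_I)$. By \eqref{eq:ref},
\[
G(r-b(y_I))\leq m\zeta\eps^2c+2k\eps|I|\leq(\zeta m+2kM)\eps^2c.
\]
Each hospital in $B(r-b(y_I))$ contributes regret at least $\alpha^2\eps^2c/(16\Lambda)$, and different reserves are disjoint. The number of these hospitals is therefore at most $16\Lambda(\zeta m+2kM)/\alpha^2$. This is at most $\beta m$ by the choice of $\zeta$ and $m_0$.
\end{proof}

If the set $B(r-b(y_I))$ were independent of $I$, few members of $I$ would touch it. It is not independent, because the rest of the market reoptimizes in response to $b(y_I)$. However, the rest of the market cannot distinguish a seat taken by a member of $I$ from a seat taken by an additional captive. The next claim uses this to remove the dependence. Let $\mathcal E(a)$ be the event that $|B(a)|\leq\beta m$ and more than $\alpha\eps c$ members of $I$ touch $B(a)$.

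\begin{claim}\label{cl:change}
With probability at most $e^{-\eps c}$, the event $\mathcal R$ occurs and $\mathcal E(r-b(y_I))$ occurs for some $y_I\in\prod_{i\in I}Y_i$.
\end{claim}

\begin{proof}
First consider $a=r$. The set $B(r)$ is determined by $J$ and the secure households, so it is independent of $I$. Given these households, if $|B(r)|\leq\beta m$, the number of members of $I$ that touch $B(r)$ is Poisson. By \eqref{eq:D}, its mean is at most $n\cdot\Lambda\cdot\beta m\cdot D\eps/m^2=D\Lambda\beta\eps c$. A Poisson variable with mean at most $\mu$ is at least $x$ with probability at most $(e\mu/x)^x$. Hence
\begin{equation}\label{eq:indep}
\PP\bigl(\mathcal E(r)\bigr)\leq(eD\Lambda\beta/\alpha)^{\alpha\eps c}.
\end{equation}

Let $\mathcal F$ be generated by all households other than the captives of hospitals outside $Q$. Then $I$ and $J$ are $\mathcal F$-measurable, and $r=r^0-Z$, where $r^0$ is $\mathcal F$-measurable. The vector $Z=(Z_g)_{g\notin Q}$ has independent Poisson coordinates and is independent of $\mathcal F$.

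Condition on $\mathcal F$, suppose that $I$ is admissible, and fix $y_I$. The integer vector $b=b(y_I)$ satisfies $0\leq b_g\leq k\kappa\eps c\leq\nu_g$ and $|b|\leq k|I|$. For every integer $0\leq j\leq2\nu_g$,
\[
\frac{\PP(Z_g=j)}{\PP(Z_g=j+b_g)}=\frac{(j+1)\cdots(j+b_g)}{\nu_g^{\,b_g}}\leq3^{b_g}.
\]
Given $\mathcal F$, whether $\mathcal E(a)$ holds is a deterministic function of $a$. Since $r-b=r^0-(Z+b)$, summing over the values of $Z$ gives
\[
\PP\bigl(Z\leq2\nu\text{ and }\mathcal E(r-b)\mid\mathcal F\bigr)\leq3^{k|I|}\,\PP\bigl(\mathcal E(r)\mid\mathcal F\bigr).
\]
There are at most $(k+1)^{|I|}$ choices of $y_I$, and $|I|\leq M\eps c$. Sum over these choices and take expectations. On $\mathcal R$, the set $I$ is admissible and $Z\leq2\nu$. The probability in the claim is therefore at most
\[
\bigl((k+1)3^k\bigr)^{M\eps c}\,\PP\bigl(\mathcal E(r)\bigr),
\]
which is at most $e^{-\eps c}$ by \eqref{eq:indep} and \eqref{eq:beta}.
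\end{proof}

We can now bound the cost of returning all members of $I$ to their demands.

\begin{claim}\label{cl:repair}
Suppose that $\mathcal R$ occurs and the event in Claim~\ref{cl:change} does not. Then, for every $y_I\in\prod_{i\in I}Y_i$,
\[
G(r-b(d_I))\leq G(r-b(y_I))+\frac{\eps^2c}{32\Lambda}.
\]
\end{claim}

\begin{proof}
Put $B:=B(r-b(y_I))$ and $\delta:=b(d_I)-b(y_I)$. By Claim~\ref{cl:B} and the hypothesis, at most $\alpha\eps c$ members of $I$ touch $B$. Together with admissibility, this gives
\[
\sum_{g\in B}|\delta_g|\leq2k\alpha\eps c,\qquad
|\delta|\leq2kM\eps c,\qquad
|\delta_g|\leq k\kappa\eps c=\frac{\alpha\eps c}{8\Lambda}.
\]
Start from the selected minimizer at $r-b(y_I)$. Passing to $r-b(d_I)$ adds $\delta_g$ to the argument of $\psi_g$. We treat each $g\notin Q$ with $\delta_g\neq0$ separately.
\begin{itemize}
\item If $g\in B$, do nothing. The objective rises by at most $\eps|\delta_g|$.
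\item If $g\notin B$ and $\delta_g>0$, then by (R3) at least $\alpha\eps c/(8\Lambda)$ members of the reserve have positive net surplus and are assigned $e_g$. Move $\delta_g$ of them to $0$. This restores the argument of $\psi_g$ at a cost of at most $\alpha\eps|\delta_g|$.
\item If $g\notin B$, $\delta_g<0$, and $p_g\geq\alpha\eps$, move $|\delta_g|$ members of the reserve with negative net surplus from $0$ to $e_g$. They exist for the same reason, and the cost is at most $\alpha\eps|\delta_g|$.
\item If $g\notin B$, $\delta_g<0$, and $p_g<\alpha\eps$, do nothing. The function $\psi_g$ has slope at least $-p_g$, so the cost is again at most $\alpha\eps|\delta_g|$.
\end{itemize}
Each move affects only one hospital. The total cost is at most
\[
\eps\cdot2k\alpha\eps c+\alpha\eps\cdot2kM\eps c=2k(M+1)\alpha\eps^2c=\frac{\eps^2c}{32\Lambda}. \qedhere
\]
\end{proof}

Under the hypothesis of Claim~\ref{cl:repair}, suppose that a minimizer $y$ of $\Psi$ violates the clearing condition at a hospital in $Q$. By \eqref{eq:regret} and Claim~\ref{cl:cost},
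\[
\Psi(y)\geq\frac{\eps^2c}{8\Lambda}+G(r-b(y_I)).
\]
Let $\tilde y$ give the secure households and the members of $I$ their demands, and let it assign $J$ according to a minimizer of \eqref{eq:G} at $r-b(d_I)$. No member of $J$ touches $Q$, so $\ell_h(\tilde y)=\ell_h(d)$ for $h\in Q$. By \eqref{eq:ref} and Claim~\ref{cl:repair},
\[
\Psi(\tilde y)\leq\Lambda\zeta\eps^2c+G(r-b(d_I))\leq\frac{\eps^2c}{16\Lambda}+G(r-b(y_I))<\Psi(y),
\]
a contradiction.

Take a union bound over the at most $m$ cities. Outside an event of probability
\[
C_1m^2e^{-\eps^2c/C_1}+me^{-\eps c},
\]
the cut condition holds and every minimizer of $\Psi$ clears. Proposition~\ref{prop:det} and \eqref{eq:regret} then give the conclusion of part (i).

If $n$ is an integer, the market with exactly $n$ households is the Poisson market conditioned on an event of probability $e^{-n}n^n/n!\geq1/(e\sqrt n)$. Since $m\leq n$, in both models the failure probability is at most $C_2n^{5/2}e^{-\eps^2c/C_2}$ for some $C_2=C_2(k,\Lambda)$. By hypothesis, $\eps^2c\geq C^2\log n$ and $n\geq2$. For large $C$, the failure probability is therefore at most $e^{-\eps^2c/C}$, and $\eps\leq1/C$ implies the standing bound on $\eps$. This proves (i).

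For (ii), take $\eps=1/C$. This choice is allowed if $c\geq C^4(\log c+\log m)$. Since $m\geq2$, this follows from $c\geq C'\log m$ for a sufficiently large $C'\geq C^3$. \qed

\appendix
\section{Appendix}

\subsection{A city with an empty core}

Consider the local households of one city $\{h,g\}$ in Section~\ref{sec:limits}. At prices $p\in[1,3]^2$, their expected demand is
\[
\bar\ell(p)=\gamma\Bigl(\frac72-\frac{7p_h-p_g}{8},\ \frac32-\frac{3p_g-p_h}{8}\Bigr).
\]
We have $\bar\ell(2,2)=(2\gamma,\gamma)$, and the inverse of the linear part of $\bar\ell$ has $\ell^\infty$ operator norm $16/(5\gamma)$. Therefore
\begin{equation}\label{eq:p0}
\|r-(2\gamma,\gamma)\|_\infty\leq\gamma/8\quad\Longrightarrow\quad r=\bar\ell(p^0)\text{ for some }p^0\in[1.6,2.4]^2 .
\end{equation}

\begin{lemma}\label{lem:city}
There are absolute constants $\omega>0$ and $\gamma_0$ with the following property. If $\gamma\geq\gamma_0$ and $r\in\Z^2$ satisfies $\|r-(2\gamma,\gamma)\|_\infty\leq\gamma/8$, then the market consisting of one city's local households and capacities $r$ has an empty core with probability at least $\omega$.
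\end{lemma}

\begin{proof}
Take $p^0$ from \eqref{eq:p0} and define the grid
\[
\mathcal G:=\{p^0+j/\gamma:\ j\in\Z^2,\ \|j\|_\infty\leq\sqrt\gamma\}.
\]
It has at least $\gamma$ points, and it lies in $[1,3]^2$ for large $\gamma$. Fix $p\in\mathcal G$ and evaluate regrets at $p$. The \emph{margin} of a household is its second smallest regret, and the household is \emph{close} if its margin is at most $1/\gamma$. Let $\mathcal E_p$ be the event that
\begin{enumerate}[label=(\alph*)]
\item the close households are exactly two singles $i,i'$ of kind 4 and one couple $i''$ of kind 3, each with margin at most $1/(10\gamma)$; and
\item the total demand of the remaining households is $r-(2,1)$.
\end{enumerate}
We show that $\PP(\mathcal E_p)\geq\omega/\gamma$, that the core is empty on $\mathcal E_p$, and that these events are disjoint. The lemma follows.

\emph{Probability.} The numbers of close households of kinds 1--4 are independent Poisson variables with means $1/2$, $1/2$, $1/4$, and $1/4$. Their margins are uniform on $[0,1/\gamma]$. Thus (a) has a fixed positive probability, and it is independent of (b).

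The expected demand of the households that are not close is $\bar\ell(p)+O(1)=r+O(\sqrt\gamma)$. By Chebyshev's inequality, with probability at least $1/2$, the part due to kinds 3 and 4 is within $O(\sqrt\gamma)$ of its mean. Given this part, (b) prescribes the values of the demands of kinds 1 and 2. These are independent Poisson variables with means in $[\gamma/5,\gamma]$, and the prescribed values are integers within $O(\sqrt\gamma)$ of the means. By Stirling's formula, each value has probability at least a constant times $\gamma^{-1/2}$ for large $\gamma$. Hence $\PP(\mathcal E_p)\geq\omega/\gamma$ for an absolute constant $\omega>0$.

\emph{Emptiness.} Let $F(p)$ be the sum of all households' indirect surpluses at $p$, plus $p\cdot r$. The welfare of a feasible assignment is $F(p)$ minus the total regret and the price of the empty seats. Suppose that $\mathcal E_p$ occurs. If a household that is not close does not receive its demand, or if $i$ or $i'$ is unmatched, the total regret is at least $1/\gamma$. Otherwise three seats are left for the close households, who would use either two or four. Feasibility then forces an empty seat, whose price is at least $1$. The worth of the grand coalition is therefore at most $F(p)-1/\gamma$.

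Let $T_h$ and $T_g$ be the sets of households that are not close and demand seats at $h$ and at $g$, respectively. Each of the four coalitions
\[
(T_h\cup\{i,i'\},\{h\}),\quad(T_h\cup\{i''\},\{h\}),\quad(T_g\cup\{i\},\{g\}),\quad(T_g\cup\{i'\},\{g\})
\]
can fill its hospital exactly by placing all of its households. With weight $1/2$ on each, $i$ and $i'$ take each of $e_h$ and $e_g$ half of the time, and $i''$ takes each of $2e_h$ and $0$ half of the time. Each of the three thus incurs half of its margin as regret. Half of the sum of the four worths is consequently at least $F(p)-3/(20\gamma)$. Core payoffs are nonnegative, and no player belongs to more than two of these coalitions. A core allocation would have to distribute at least $F(p)-3/(20\gamma)$, which is impossible.

\emph{Disjointness.} On $\mathcal E_p$, let $p+q$ be another point of $\mathcal G$. Bound each indirect surplus at $p+q$ from below, using the demand at $p$ for households that are not close and the two best options at $p$ for $i$, $i'$, and $i''$. This gives
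\begin{align*}
F(p+q)-F(p)&\geq2q_h+q_g-2\min\{q_h,q_g\}-2\min\{q_h,0\}-\frac3{10\gamma}\\
&=|q_h-q_g|+|q_h|-\frac3{10\gamma}>0,
\end{align*}
because $\gamma q$ is a nonzero integer vector. Hence $p$ is the unique minimizer of $F$ on $\mathcal G$, and at most one of the events $\mathcal E_p$ occurs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

The linking couples request $\theta\gamma$ seats at each hospital in expectation. By \eqref{eq:p0} with $r=(2\gamma-\theta\gamma,\gamma-\theta\gamma)$, there are continuum prices with all coordinates in $[1.6,2.4]$. Assumption~\ref{as:1} is immediate from the construction, since only linking couples use two cities. Kinds 1 and 2 give Assumption~\ref{as:2}. If $1\leq|K|\leq m/2$, then $K$ splits the option of a linking couple with probability $2|K|(m-|K|)/(m(m-1))\geq|K|/m$. This gives Assumption~\ref{as:3} when $\theta>0$.

Conditional on the linking couples, the local households of different cities are independent. We use this fact in all three parts.

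\emph{Part (i).} With probability at least $1-me^{-\gamma/48}$, the linking couples request at most $\gamma/8$ seats at each hospital. Condition on such a realization, and consider a competitive equilibrium. No price exceeds $15$, because at a higher price no local household would take a seat and the hospital would have a vacancy. Hence, almost surely, every linking couple is placed. The equilibrium therefore restricts to an equilibrium of each city's local market, with capacities reduced by at most $\gamma/8$. Every such local market must have a nonempty core. By Lemma~\ref{lem:city}, this has conditional probability at most $(1-\omega)^{m/2}$.

\emph{Parts (ii) and (iii).} Call a city \emph{isolated} if no linking couple requests a seat there, and let $V$ be the number of isolated cities. The worth function is additive across an isolated city and the rest of the market. A core allocation must give each of these two parts exactly its worth, and so restricts to a core allocation of the city. By Lemma~\ref{lem:city},
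\begin{equation}\label{eq:V}
\PP(\text{the core is nonempty})\leq\E\bigl[(1-\omega)^V\bigr].
\end{equation}
If $\theta=0$, then $V=m/2$, which proves (iii).

In general, a given city is isolated with probability $\pi\geq e^{-2\theta\gamma}\geq e^{-\gamma/8}$. By \eqref{eq:V}, the core is empty with probability at least $\omega\,\PP(V\geq1)\geq\omega e^{-\gamma/8}$. The expected number of linking couples that join two given cities is $\mu=4\theta\gamma/(m-1)$, so both cities are isolated with probability $\pi^2e^\mu$. It follows that
\[
\frac{\operatorname{Var}V}{(\E V)^2}\leq\frac1{\E V}+e^\mu-1 .
\]
If $\gamma\leq\log m$ and $m\to\infty$, then $\E V\geq m^{7/8}/2\to\infty$ and $\mu\to0$. Thus $V\to\infty$ in probability, and the right side of \eqref{eq:V} tends to zero. This proves (ii). \qed

\end{document}
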